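# Representing Equivalence Classes of Chain Graphs under Markov Properties between AMP and LWF

Claude

*Autonomous unpublished manuscript*

## Abstract

Roverato and Studený represented every AMP Markov equivalence class of chain graphs by its largest deflagged graph. We extend their theorem to a continuum of interpretations of chain graphs, for strictly positive discrete and for regular Gaussian distributions. Each node receives a weight in $[0,1]$; zero weights give the AMP and unit weights the LWF Markov property. For every choice of weights we characterize Markov equivalence graphically and construct a canonical member of each class, the *largest layered graph*. If no weight equals 1, it is the largest of the members whose flags are shared by the whole class. If no weight equals 0, it is the largest member of the class. In these two cases it can be computed in polynomial time. When all weights lie strictly between 0 and 1, Markov equivalence is exactly strong equivalence, which answers a question of Roverato and Studený.

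**Keywords:** chain graph, AMP Markov property, LWF Markov property, strong equivalence, largest deflagged graph, merging and splitting of components

## 1. Introduction

A chain graph defines a statistical model once a Markov property has been chosen. Two standard choices are the LWF property (Lauritzen and Wermuth, 1989; Frydenberg, 1990) and the AMP property (Andersson, Madigan and Perlman, 2001). Under either of them many graphs may define the same model, so it is useful to single out one member of each equivalence class.

In the LWF case, Frydenberg (1990) showed that each class has a largest member. An AMP class need not have one. Roverato and Studený (2006) divided the AMP class into *strong equivalence* classes and found a distinguished class among them. Its largest member is the *largest deflagged graph*. They defined strong equivalence in purely graphical terms, and their paper ends by asking whether it comes from some Markov property.

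Related work has gone in two directions. One stays with the classical interpretations. It includes the characterization of the AMP essential graph (Andersson and Perlman, 2006), the study of merging and splitting operations (Studený, Roverato and Štěpánová, 2009; Sonntag and Peña, 2015) and the identification of the edges common to an AMP class (Peña, 2018a). The other enlarges the family of models. Lauritzen and Sadeghi (2018) gave one separation criterion for graphs with four types of edges. Meek and Sadeghi (2026) found canonical representatives for a family of mixed graphs extending LWF chain graphs. The closest models to ours are the Gaussian unified chain graphs of Peña (2018b), in which LWF and AMP arrows occur together. All these models are defined by conditional independence statements. We will see that such statements cannot produce strong equivalence of chain graphs.

Here we prove a representation theorem for a family of Markov properties indexed by node weights $\theta\in[0,1]^N$. The theorem of Roverato and Studený is the case $\theta\equiv0$ and that of Frydenberg is the case $\theta\equiv1$. Our results, for strictly positive discrete and regular Gaussian distributions, are as follows.

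1. We define the $\theta$-Markov property and characterize the corresponding equivalence, both by induced subgraphs and by merging and splitting of components (Theorem 6).
2. If all weights lie in $(0,1)$, this equivalence is strong equivalence (Corollary 7). No Markov property made of conditional independence statements among the variables, and invariant under renaming of nodes, has this feature (Proposition 8).
3. For every $\theta$, each equivalence class has a distinguished subclass with a largest member. This graph generalizes both the largest deflagged graph and the largest chain graph (Theorem 14).
4. If the weights omit the value 0 or omit the value 1, the representative can be found in polynomial time (Proposition 15). When both values occur, our construction is finite but we prove no polynomial bound.

Section 2 fixes terminology and Section 3 reviews the classical cases. The new Markov properties are treated in Section 4, the representative in Section 5 and its computation in Section 6. Section 7 lists open questions. The longer proofs are in the Appendix.

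## 2. Basic Concepts

Graphs have a finite node set $N$, and two nodes are joined by at most one edge, which is a *line* $a-b$ or an *arrow* $a\to b$. The *underlying graph* is obtained by turning all edges into lines. A *component* is a maximal set connected by lines. A *chain graph* (CG) is a graph whose components can be ordered in a *chain* so that each arrow points from an earlier component to a later one. A component is *terminal* if no arrow leaves it. A path is *descending* if none of its arrows points backwards. We write $G_A$ for the subgraph induced by $A$, and $\mathrm{pa}_G(A)$ for the set of nodes with an arrow into $A$.

A set is *complete* if its nodes are pairwise adjacent. A node is *complete to* a set if it is adjacent to all nodes of that set. A non-empty set is *linked* if it is connected in the underlying graph. The *pieces* of a set are its maximal linked subsets.

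A *complex* is an induced subgraph $a\to c_1-\dots-c_s\leftarrow b$ with $s\ge1$; for $s=1$ it is an *immorality*. A *flag* is an induced subgraph $a\to c-b$, and $a$ is its *source*. A *triple* $\langle a,c,b\rangle=\langle b,c,a\rangle$ consists of distinct non-adjacent nodes $a,b$ and a node $c$ adjacent to both. It is a *triplex* if it induces an immorality or a flag.

Among CGs with the same underlying graph, $H$ is *larger* than $G$ if every arrow of $H$ is an arrow of $G$. If there are arrows from a component $U$ to a component $L$, then *merging* $U$ and $L$ replaces these arrows with lines. The inverse operation is *splitting off* $L$.

For a CG $G$ and a linked set $T$, let $G^T$ be obtained by turning all edges within $T$ into lines and all edges between $N\setminus T$ and $T$ into arrows pointing into $T$. This is a CG with terminal component $T$.

## 3. Representation of LWF and AMP Equivalence Classes

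Two CGs are LWF equivalent iff they share the underlying graph and the complexes, and every LWF class has a largest member (Frydenberg, 1990). It can be reached by merging components (Studený, 1997; Roverato, 2005).

Two CGs are AMP equivalent iff they are *triplex equivalent*, that is, they share the underlying graph and the triplexes (Andersson et al., 2001). They are *strongly equivalent* if they share the underlying graph, the immoralities and the flags. A flag is *essential* for a class of graphs if it occurs in every member. The following is the result we extend.

**Theorem 1** (Roverato and Studený, 2006) *In every AMP equivalence class, the members all of whose flags are essential form a non-empty strong equivalence class. It has a largest member, the largest deflagged graph.*

We will use one further known result. For CGs $G,H$ with the same underlying graph, let $G\circ H$ have $a\to b$ if $a\to b$ in $G$, or if $a-b$ in $G$ and $a\to b$ in $H$. Its remaining edges are lines.

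**Lemma 2** (Andersson et al., 2001, Lemma 4) *If $G$ and $H$ are triplex equivalent CGs, then $G\circ H$ is a CG triplex equivalent to them.*

In this situation the flags of $G\circ H$ are exactly the flags common to $G$ and $H$, because its lines are exactly their common lines.

## 4. Weighted Markov Properties

This section introduces the new interpretations and determines when two CGs define the same model.

### 4.1 Definition of the $\theta$-Markov Property

We work in either of two frameworks. In the *discrete* one, each variable has a fixed finite state space with at least two values, and distributions are strictly positive. In the *Gaussian* one, distributions are Gaussian with a non-singular covariance matrix. Fix *weights* $\theta\in[0,1]^N$. Induced subgraphs inherit the weights of their nodes.

**Definition 3** (*$\theta$-Markov property*)
A distribution $P$ is *$\theta$-Markov* for a CG $G$ if the following hold, where $C$ ranges over the components.

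- (M1) $P(x)=\prod_C P(x_C\mid x_{\mathrm{pa}(C)})$.
- (M2) Non-adjacent nodes of $C$ are independent given the rest of $C\cup\mathrm{pa}(C)$.
- (M3) For $p\in\mathrm{pa}(C)$, let $S$ be the set of children of $p$ in $C$ and $Q=C\setminus S$. Then
$$\Phi=\theta_p\,P(x_Q\mid x_S,x_{\mathrm{pa}(C)})+(1-\theta_p)\,P(x_Q\mid x_{\mathrm{pa}(C)})\tag{1}$$
does not depend on $x_p$.

In the Gaussian framework, the two conditional distributions in (1) are replaced with the corresponding conditional expectations of $X_Q$. Two CGs are *$\theta$-equivalent* if they have the same $\theta$-Markov distributions.

For $\theta_p=0$, condition (M3) says that $Q$ is independent of $p$ given the other parents of $C$. For $\theta_p=1$ it says the same with $S$ added to the conditioning set. Thus $\theta\equiv0$ and $\theta\equiv1$ give the AMP and LWF properties in their block-recursive forms (see Drton, 2009).

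Intermediate weights also have a simple meaning. In the discrete framework, keep $X_Q$ with probability $\theta_p$ and otherwise replace it with a fresh draw from $P(\cdot\mid x_{\mathrm{pa}(C)})$. Then (M3) is the LWF condition for this perturbed copy of $X_Q$.

In the Gaussian framework, regress $X_C$ on $X_{\mathrm{pa}(C)}$. If $\Omega$ is the residual covariance matrix and $\beta$ the vector of coefficients of $X_p$, then (M3) reads
$$\beta_Q=\theta_p\,\Omega_{QS}\,\Omega_{SS}^{-1}\beta_S .$$
So $\theta_p$ measures how much of the effect of $p$ on its children spreads to the rest of the component. For every $\theta$, the covariance matrix has one free parameter per node and one per edge. Weights in $\{0,1\}$ give those models of Peña (2018b) in which all arrows leaving a node have the same type.

### 4.2 Graphical Characterization of $\theta$-Equivalence

**Definition 4** (*$\theta$-pattern*)
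The *state* of a triple $\langle a,c,b\rangle$ is

- *closed* if it induces an immorality, or a flag whose source has weight 0;
- *marked by $a$* if it induces the flag $a\to c-b$ and $0<\theta_a<1$, and similarly for $b$;
- *open* otherwise.

A *$\theta$-complex* is a complex $a\to c_1-\dots-c_s\leftarrow b$ with $s\ge2$, $\theta_a>0$ and $\theta_b>0$.

A *fan* is a sequence of distinct nodes $(p,k,w_1,\dots,w_s)$ with $s\ge2$, $\theta_p<1$ and $\theta_k=1$ such that

- $k\to w_1-\dots-w_s$ is an induced subgraph;
- $p\to w_i$ for all $i<s$, and $p$ is not adjacent to $w_s$;
- $p$ and $k$ are joined by an edge of any kind.

The *$\theta$-pattern* of a CG consists of its underlying graph, the states of its triples, its $\theta$-complexes and its fans.

Fans occur in neither classical case; their role resembles that of discriminating paths in ancestral graphs (Ali, Richardson and Spirtes, 2009). For example, let $\theta_p=0$ and $\theta_k=1$. The graph $p\to k\to w_1-w_2$ with the extra arrow $p\to w_1$ makes $p$ and $w_2$ independent given $k$. Replacing $k\to w_1$ with a line changes the state of no triple, but makes $p$ and $w_2$ marginally independent.

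**Definition 5** (*$\theta$-feasible merging*)
Let $U,L$ be components of a CG $G$ with $K=\mathrm{pa}_G(L)\cap U\ne\emptyset$. Their merging is *$\theta$-feasible* if its result is a CG and

- (F1) $K$ is complete;
- (F2) every $k\in K$ with $\theta_k<1$ is complete to $L$;
- (F3) every $p\in\mathrm{pa}_G(K)$ with $\theta_p<1$ is complete to $L$;
- (F4) every $p\in\mathrm{pa}_G(L)\setminus U$ with $\theta_p>0$ is complete to $K$.

The inverse operation is a *$\theta$-feasible splitting*.

For $\theta\equiv1$ this is the merging of Roverato (2005), and for $\theta\equiv0$ that of Sonntag and Peña (2015). For weights in $(0,1)$ it is the legal merging of Roverato and Studený (2006).

Conditions (F1)–(F4) involve only $U$, $L$ and their parents. This gives an observation that we use repeatedly.

> $(*)$ If all edges between $N\setminus B$ and $B$ are arrows into $B$, then a $\theta$-feasible merging or splitting of $G_{N\setminus B}$ is also $\theta$-feasible in $G$.

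**Theorem 6** *Let $\theta\in[0,1]^N$. In either framework, the following are equivalent for CGs $G$ and $H$ over $N$.*

- *(a) They are $\theta$-equivalent.*
- *(b) They have the same $\theta$-pattern.*
- *(c) One can be transformed into the other by $\theta$-feasible mergings and splittings.*

The proof is in the Appendix. By (b), $\theta$-equivalence passes to induced subgraphs.

### 4.3 A Markov Property for Strong Equivalence

**Corollary 7** *If all weights are less than 1, two CGs are $\theta$-equivalent iff they are triplex equivalent and have the same flags with a source of positive weight. In particular, if all weights lie in $(0,1)$, then $\theta$-equivalence is strong equivalence.*

**Proof** There are no fans, and a triple is open iff it is not a triplex. So the stated condition says that the underlying graphs and the states of triples agree. It remains to show that it forces a $\theta$-complex $a\to c_1-\dots-c_s\leftarrow b$ of one graph to occur in the other.

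The flags at both ends occur in the other graph. If that graph had an arrow $c_i\to c_{i+1}$, the last such arrow would have $i+1<s$ and would create a triplex $\langle c_i,c_{i+1},c_{i+2}\rangle$. This is impossible. Arrows in the opposite direction are excluded symmetrically. ■

Thus $\theta\equiv1/2$ answers the question of Roverato and Studený. The answer has to go beyond conditional independence among the variables.

**Proposition 8** *Suppose that each CG over a three-element set is assigned a set of conditional independence statements about disjoint sets of nodes, in a way that commutes with renaming of nodes. Then two CGs that are not strongly equivalent define the same model.*

**Proof** Take the statements assigned to a flag and close them under the semi-graphoid axioms, which does not change the model. The closure is determined by the set $I_0$ of marginally independent pairs and the set $I_1$ of pairs independent given the third node. We show that some transposition of nodes fixes both sets.

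Suppose that $\{a,b\}\in I_0$ and $\{a,c\}\in I_1$ with $b\ne c$. By contraction $a$ is independent of $\{b,c\}$. Both pairs then lie in both sets, and exchanging $b$ and $c$ fixes them. Otherwise one of $I_0,I_1$ is empty or the two are equal, and any single set of pairs of three nodes is fixed by a transposition.

This transposition maps the flag to a different flag with the same model. ■

## 5. Representation of $\theta$-Equivalence Classes

We follow the plan of Roverato and Studený (2006): divide a class into subclasses that have largest members, and then distinguish one subclass. The second step needs a new idea, because minimizing the set of flags does not work for general weights.

### 5.1 Subclasses and Their Largest Members

**Proposition 9** *If all weights are positive, every $\theta$-equivalence class has a largest member. It is reached from any member by making $\theta$-feasible mergings, in any order, until none is possible.*

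The proof is in the Appendix. For general $\theta$, let $\theta^+$ be obtained by replacing each zero weight with $1/2$. Every $\theta^+$-feasible merging is $\theta$-feasible. By Theorem 6, a $\theta$-equivalence class is therefore a union of $\theta^+$-equivalence classes, which we call its *subclasses*. Each subclass has a largest member. For $\theta\equiv0$ the subclasses are the strong equivalence classes.

### 5.2 Removable Sets

Fix a $\theta$-equivalence class $\mathbb H$. For $A\subseteq N$, all graphs $G_A$ with $G\in\mathbb H$ lie in one class over $A$, denoted by $\mathbb H_A$.

**Definition 10** (*removable set*)
A set is *removable* for $\mathbb H$ if it is a terminal component of some member of $\mathbb H$.

**Lemma 11** *Let $T$ and $T'$ be removable and let $G\in\mathbb H$.*

- *(a) $G^T\in\mathbb H$.*
- *(b) If $T\cup T'$ is linked, then $T\cup T'$ or some piece of $T\cap T'$ is removable.*
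- *(c) If $T$ is a terminal component of $G$ and $T'\subsetneq T$, then $G^{T'}$ arises from $G$ by a $\theta$-feasible splitting.*

The proof is in the Appendix. Let $B$ be the union of all removable sets that are minimal under inclusion. It is non-empty whenever $N$ is.

**Proposition 12** *Every piece of $B$ is removable.*

**Proof** A piece of $B$ is a union of minimal removable sets, which can be ordered so that all partial unions are linked. It therefore suffices to show that $R\cup T$ is removable whenever $R$ is removable, $T$ is minimal removable and $R\cup T$ is linked. By Lemma 11(b), the only other possibility is that a piece of $R\cap T$ is removable. That piece equals $T$ by minimality, and then $R\cup T=R$. ■

### 5.3 Largest Layered Graph

**Definition 13** (*layered graph, largest layered graph*)
The *layered graph* $H^\circ$ of $\mathbb H$ is defined by recursion on $|N|$, starting from the empty graph. It has the underlying graph of $\mathbb H$, the pieces of $B$ are terminal components of it, and its subgraph on $N\setminus B$ is the layered graph of $\mathbb H_{N\setminus B}$. The *largest layered graph* $H^\theta$ is the largest CG that is $\theta^+$-equivalent to $H^\circ$.

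The following is our main result.

**Theorem 14** *Let $\theta\in[0,1]^N$ and let $\mathbb H$ be a $\theta$-equivalence class, in either framework.*

- *(i) $H^\theta$ belongs to $\mathbb H$, so two CGs are $\theta$-equivalent iff their classes have the same largest layered graph. The construction commutes with every renaming of nodes that preserves the weights.*
- *(ii) If all weights are less than 1, the members of $\mathbb H$ all of whose flags are essential form a non-empty strong equivalence class, and $H^\theta$ is its largest member.*
- *(iii) If all weights are positive, $H^\theta$ is the largest member of $\mathbb H$.*

*In particular, $H^\theta$ is the largest deflagged graph for $\theta\equiv0$ and the largest chain graph for $\theta\equiv1$.*

**Proof** (i) Start from any member and apply $G\mapsto G^T$ for each piece $T$ of $B$ in turn. By Lemma 11(a) and Proposition 12 the result lies in $\mathbb H$. Distinct pieces are not adjacent, so all of them are now terminal components. By induction, the subgraph on $N\setminus B$ is $\theta$-equivalent to the layered graph of $\mathbb H_{N\setminus B}$. Theorem 6 and $(*)$ give $H^\circ\in\mathbb H$, and hence $H^\theta\in\mathbb H$. Definition 13 involves no choices, so it commutes with renaming.

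(ii) We first claim that every edge within a minimal removable set $T$ is a line in every $H\in\mathbb H$. Choose $G\in\mathbb H$ with terminal component $T$. By Lemma 2, the remark after it and Corollary 7, we have $G\circ H\in\mathbb H$. In this graph all edges between $N\setminus T$ and $T$ point into $T$, so it has a terminal component inside $T$. That component is $T$ by minimality. The edges within $T$ are thus lines in $G\circ H$, and therefore in $H$.

Next we show, by induction on $|N|$, that every flag $a\to c-b$ of $H^\circ$ is essential. If $b\notin B$, all three nodes lie outside $B$. The flag then occurs in every member of $\mathbb H_{N\setminus B}$ and so in every member of $\mathbb H$.

If $b\in B$, let $T$ be a minimal removable set containing $b$. Then $c\in T$, for otherwise some member has $c\to b$ and lacks the triplex $\langle a,c,b\rangle$. By the claim, $c-b$ is a line in every member, so this triplex is the same flag in all of them.

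Thus the flags of $H^\circ$ are exactly the essential flags. All members have the same triplexes, so a member has only essential flags iff it is strongly equivalent to $H^\circ$. Finally, strong equivalence is $\theta^+$-equivalence by Corollary 7.

(iii) Here $\theta^+=\theta$, so the statement follows from (i) and Proposition 9. ■

The assumptions in (ii) and (iii) cannot simply be omitted. For (iii), the AMP class of an immorality has no largest member.

For (ii), let $G$ consist of the path $a-b-c-d$ and the arrows $p\to b$ and $p\to c$. Give $a$ and $d$ weight 1 and the other nodes weight 0. Either one of the flags $p\to b-a$ and $p\to c-d$ can be removed by a $\theta$-feasible splitting, which directs $a\to b$ or $d\to c$. So no flag is essential. A member without flags would need both these arrows, and then any edge between $b$ and $c$ creates a $\theta$-complex or a new closed triple. Hence every member has a flag that is not essential.

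Our construction still applies to this class. A removable set must contain $b$ and $c$, since otherwise a triple changes its state. It must also contain $a$ or $d$, since otherwise a $\theta$-complex appears. The minimal removable sets are thus $\{a,b,c\}$ and $\{b,c,d\}$, and $H^\theta=H^\circ=G$.

## 6. Splitting and Merging Procedure

By Lemma 11(a), a linked set $T$ is removable iff $G^T$ has the same $\theta$-pattern as $G$. So $H^\theta$ can be found from any member $G$ by exhaustive search, whatever the weights. In cases (ii) and (iii) of Theorem 14 the following procedure is enough. For $\theta\equiv0$, its first step produces the maximally oriented graphs of Sonntag and Peña (2015).

**Algorithm 1** (input: a CG $G$, and weights that are all positive or all less than 1)

1. If some weight is zero, make $\theta$-feasible splittings until none is possible.
2. Make $\theta^+$-feasible mergings until none is possible, and return the result.

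**Proposition 15** *If all weights are positive or all are less than 1, Algorithm 1 returns the largest layered graph of the class of $G$ and can be run in polynomial time.*

**Proof** Each step makes fewer than $|N|$ operations, and a feasible merging can be found by testing all pairs of components. If all weights are positive, Proposition 9 and Theorem 14(iii) finish the proof. Assume therefore that all weights are less than 1.

For correctness it suffices, by Theorem 14(ii) and Proposition 9, to show that a member $G$ with a non-essential flag $a\to c-b$ can be split. Some member $H$ has $b\to c$. Let $C$ be the component of $G$ containing $c$, and let $A$ be the union of $C$ and its predecessors in a chain. Then $(G\circ H)_A\in\mathbb H_A$ has a terminal component properly contained in $C$. Lemma 11(c) gives a $\theta$-feasible splitting of $G_A$, and $(*)$ transfers it to $G$.

To find a splitting of a component $C$, try each $v\in C$. Start with $L=\{v\}$, and let $K$ denote the nodes of $C\setminus L$ adjacent to the current $L$. Move a node $k\in K$ into $L$ whenever one of the following holds:

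- $k$ is not adjacent to some other node of $K\cup L$;
- some parent of $k$ is not complete to $L$;
- some node of $\mathrm{pa}_G(L)$ with positive weight is not adjacent to $k$.

If this stops with $L\ne C$, then (F1)–(F4) hold, and $C\setminus L$ is connected because $K$ is complete. So $L$ can be split off. Conversely, suppose that some $L^*\ni v$ can be split off. As long as $L\subseteq L^*$, conditions (F1)–(F4) for $L^*$ show that no node outside $L^*$ is moved. The search from $v$ therefore stops with $L\subseteq L^*\ne C$. ■

## 7. Conclusions

The largest deflagged graph and the largest chain graph are two instances of one representative, which exists for every choice of node weights. Strong equivalence, introduced as a tool for the AMP case, is the Markov equivalence of all interpretations in the interior of the cube $[0,1]^N$.

Two questions remain open. We do not know whether $H^\theta$ can be computed in polynomial time when the weights include both 0 and 1. Also, while the Gaussian models have the explicit parametrization of Section 4.1, we have not determined the dimension or the singularities of the discrete models with intermediate weights.

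## Appendix A. Proofs

### Proof of Theorem 6: (c) implies (a)

Fix a chain and, for a component $C$, let $V$ be the union of its predecessors. Then $P$ is $\theta$-Markov iff (M2) and (M3) hold for every $C$ with $V$ in place of $\mathrm{pa}(C)$. Indeed, for $p\in V\setminus\mathrm{pa}(C)$, condition (M3) says that $P(x_C\mid x_V)$ is free of $x_p$. These instances together amount to (M1), and under (M1) the other conditions are unchanged. We call this the *ordered form* of the property.

By the intersection property, an instance of (M3) with $S=\emptyset$ or $\theta_p=1$ says that $p$ and each $q\in Q$ are independent given the rest of $V\cup C$.

**Fact 1** *A $\theta$-feasible merging does not change the set of $\theta$-Markov distributions.*

**Proof** Take a chain for the merged graph, and let $V$ be the union of the predecessors of $U\cup L$. Replacing $U\cup L$ with $U,L$ gives a chain for $G$. We have to compare the ordered conditions for $U\cup L$ with those for $U$ and $L$. Conditioning on $x_V$ is suppressed in the notation.

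By (F2), condition (M2) for $L$, together with (M3) for $L$ and the nodes of $U$, is equivalent to (M2) for $U\cup L$ restricted to pairs that meet $L$. Assume these conditions. They give
$$P(x_U,x_L)=P(x_U)\,P(x_L\mid x_K).\tag{2}$$
By (F1), the second factor never involves both nodes of a non-adjacent pair in $U$. For such pairs, (M2) for $U\cup L$ is therefore equivalent to (M2) for $U$.

It remains to treat (M3) for $p\in V$. Let $\Phi$, $\Phi_U$, $\Phi_L$ be the expressions (1) for $U\cup L$, $U$, $L$. Let $S_U,Q_U$ and $S_L,Q_L$ be the children and non-children of $p$ in $U$ and in $L$. By (F3) and (F4), one of four cases applies. In each we use (2).

1. Either $p$ has no child in $K\cup L$, or $\theta_p=1$ and $p$ has no child in $L$. Then $\Phi_L=P(x_L\mid x_K)$, and this factor can be taken out of $\Phi$, leaving $\Phi_U$.
2. Either $p$ is complete to $K\cup L$, or $\theta_p=0$ and $p$ is complete to $L$. Then $\Phi_L=1$ and $\Phi=\Phi_U$.
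3. $\theta_p=0$ and $K\subseteq Q_U$. Then $\Phi=P(x_{Q_U})\,P(x_{Q_L}\mid x_K)$.
4. $\theta_p=1$ and $K\subseteq S_U$. Then $\Phi=P(x_{Q_U}\mid x_{S_U})\,P(x_{Q_L}\mid x_{S_L},x_K)$.

In all cases $\Phi=\Phi_U\Phi_L$. Summing $\Phi$ over $x_{Q_L}$ gives the positive function $\Phi_U$. Hence $\Phi$ is free of $x_p$ iff both factors are.

In the Gaussian framework the same argument applies to densities when $\theta_p\in\{0,1\}$, since (M3) is then a conditional independence statement. If $0<\theta_p<1$, only cases 1 and 2 occur, and case 2 again gives $\Phi=\Phi_U$. In case 1 write $\Phi_L=E(X_L\mid x_U,x_V)=Mx_K+M'x_V+m$. Then $\Phi$ consists of the two blocks $\Phi_U$ and $M(\Phi_U)_K+M'x_V+m$, and the conclusion is the same. ■

### Proof of Theorem 6: (a) implies (b)

In the discrete framework we may assume that all variables take values $\pm1$. Indeed, divide each state space into two non-empty parts, and let the variables be independent and uniform given the parts they fall in. Such a distribution is $\theta$-Markov iff the distribution of the parts is.

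**Fact 2** *Let $P$ be the product of a distribution $P_A$ on $A$ and independent uniform (or standard normal) variables outside $A$. If $P$ is $\theta$-Markov for $G$, then $P_A$ is $\theta$-Markov for $G_A$. The converse holds unless some node with weight in $(0,1)$ is the source of two flags of $G_A$ whose lines lie in different components of $G_A$.*

**Proof** We use the ordered form. For a component $C$ of $G$, the pieces $T_1,\dots,T_r$ of $C\cap A$ are components of $G_A$, and we list them consecutively. Condition (M2) for $C$ says that they are independent given $V\cap A$ and that each satisfies (M2). Assume this.

Condition (M3) is trivial for $p\in V\setminus A$. For $p\in V\cap A$ put $S_j=S\cap T_j$ and $Q_j=Q\cap T_j$. Up to a constant factor, and suppressing $x_V$,
$$\Phi=\theta_p\prod_jP(x_{Q_j}\mid x_{S_j})+(1-\theta_p)\prod_jP(x_{Q_j}).$$
Summing out all blocks but one gives the expression $\Phi_j$ for $T_j$. This proves the first statement.

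The two factors with index $j$ are equal unless $S_j$ and $Q_j$ are both non-empty, that is, unless $p$ is the source of a flag with its line in $T_j$. Under the stated condition we therefore have $\Phi=\prod_j\Phi_j$, which gives the converse. In the Gaussian framework the non-constant blocks of $\Phi$ are simply among the $\Phi_j$, and both directions follow. ■

From now until Fact 5, $G$ and $H$ are $\theta$-equivalent. By a *Markov chain along a path* we mean a Markov chain of standardized variables, with values $\pm1$ or Gaussian, in which consecutive variables have correlation $1/2$.

**Fact 3** *$G$ and $H$ have the same underlying graph and the same states of triples.*

**Proof** For $|A|\le3$, Fact 2 shows that $G_A$ and $H_A$ are $\theta$-equivalent. Taking $|A|=2$ gives the first statement.

For a triple $\langle a,c,b\rangle$, let the pairs $(a,c)$, $(b,c)$, $(a,b)$ have small correlations $u,v,r$. Use the standardized Gaussian distribution, or $(1+ux_ax_c+vx_bx_c+rx_ax_b)/8$. In both cases $E(X_b\mid x_a)=rx_a$, and $E(X_b\mid x_a,x_c)$ is linear with coefficient $(r-uv)/(1-u^2)$ at $x_a$. Since the law of a $\pm1$ variable is an affine function of its mean, the $\theta$-Markov property for the triple reads, in both frameworks,
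$$r=0,\qquad r=uv,\qquad r=\frac{\theta_a uv}{1-(1-\theta_a)u^2},\qquad r=\frac{\theta_b uv}{1-(1-\theta_b)v^2}\tag{3}$$
according to whether the triple is closed, open, marked by $a$ or marked by $b$. Marking requires a weight in $(0,1)$, so these functions of $(u,v)$ are pairwise different near the origin. ■

Note that an induced path with no closed triple and no $\theta$-complex contains no complex at all.

**Fact 4** *$G$ and $H$ have the same $\theta$-complexes.*

**Proof** Otherwise take a shortest $\theta$-complex $a\to c_1-\dots-c_s\leftarrow b$ that occurs in only one graph, say $G$, and let $A$ be its node set. By Fact 3 and minimality, the path $H_A$ contains no complex. Hence one of its components has no parent, and all its arrows point away from that component. In particular, the two end triples are not both marked. By symmetry, assume that all triples of $H_A$ are open except possibly $\langle a,c_1,c_2\rangle$, which may be marked by $a$.

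If that triple is open, let $P_A$ be the Markov chain along the path. It is $\theta$-Markov for $H_A$, because every flag of $H_A$ has a source of weight 1.

If it is marked, give $(a,c_1,c_2)$ the distribution from (3) with small $u,v>0$, so that $r>0$. Continue from $c_2$ as a Markov chain along the path. In (M3) for $a$, both terms are then extended beyond $c_2$ by the same transitions, which do not involve $x_a$. So $P_A$ is again $\theta$-Markov for $H_A$.

In either case Fact 2 shows that $P_A$ is $\theta$-Markov for $G_A$, where $a$ and $b$ are independent by (M1). But under $P_A$ they are positively correlated. ■

**Fact 5** *$G$ and $H$ have the same fans.*

**Proof** Otherwise take a shortest fan $(p,w_0,w_1,\dots,w_s)$ that occurs in only one graph, say $G$, and let $A$ be its node set. Let $P_A$ be the Markov chain along $p,w_0,\dots,w_s$. It is $\theta$-Markov for $G_A$, because $\theta_{w_0}=1$ and the law of $w_1,\dots,w_s$ given $p,w_0$ is free of $x_p$. By Fact 2 it is also $\theta$-Markov for $H_A$. Under $P_A$, the nodes $p$ and $w_s$ are correlated.

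By Facts 3 and 4, the path $w_0,\dots,w_s$ has only open triples and no complex in $H$. The triple $\langle p,w_{s-1},w_s\rangle$ is closed or marked by $p$. This leaves two cases.

1. Suppose that $w_s\to w_{s-1}$ in $H$. Then the triple is closed and the path $w_s,\dots,w_0$ is descending. If $p\to w_{s-1}$, then $\{p\}$ and $\{w_s\}$ are components of $H_A$ without parents. If $p-w_{s-1}$, then $\theta_{w_s}=0$ and $w_s$ is the only parent of the component of $p$ in $H_A$. By (M1) or (M3), respectively, $p$ and $w_s$ are independent, a contradiction.

2. Suppose that $p\to w_{s-1}-w_s$ in $H$. Let $i$ be least with $w_i-\dots-w_s$ in $H$. If $i\ge1$ and $w_{i-1}\to w_i$, then $\theta_{w_{i-1}}=1$ and $(p,w_{i-1},\dots,w_s)$ is a fan of $H$. This is either the chosen fan or a shorter one absent from $G$, and both are excluded. So $w_s,\dots,w_0$ is descending. Hence $p$ is the only parent of the component of $w_s$ in $H_A$, and $Q=\{w_s\}$ in (1). The first term of (1) is free of $x_p$. The second is not, since $\theta_p<1$. This contradicts (M3). ■

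### Proof of Theorem 6: (b) implies (c)

We begin with a criterion for the conditions of Definition 5.

**Fact 6** *Let CGs $F,F'$ have the same $\theta$-pattern, and let $O,K,L$ be disjoint sets such that*

- *$L$ is connected by lines in $F$, and every node of $K$ is adjacent to a node of $L$;*
- *each edge between $K$ and $L$ is an arrow into $L$ in $F$, but not in $F'$;*
- *each edge between $O$ and $K\cup L$ is an arrow out of $O$ in both graphs;*
- *every $k\in K$ with $\theta_k<1$ is complete to $L$.*

*Then $K$ is complete. Moreover, for $p\in O$: if $\theta_p<1$ and $p$ is adjacent to a node of $K$, then $p$ is complete to $L$; if $\theta_p>0$ and $p$ is adjacent to a node of $L$, then $p$ is complete to $K$.*

**Proof** Suppose that $k,k'\in K$ are distinct and non-adjacent. A shortest path between them through $L$ is a complex $k\to l_1-\dots-l_s\leftarrow k'$ in $F$. If $s=1$, this triple is closed in $F$ and open in $F'$. If $s\ge2$, neither end is complete to $L$, so both have weight 1. The path is then a $\theta$-complex absent from $F'$.

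Suppose that $p$ has $\theta_p<1$, is adjacent to $k\in K$ and is not complete to $L$. Take a shortest path $k,l_1,\dots,l_s$ through $L$ to a node $l_s\in L$ not adjacent to $p$. If $s=1$, the triple $\langle p,k,l_1\rangle$ is open in $F$ but not in $F'$. If $s\ge2$, then $\theta_k=1$ and $(p,k,l_1,\dots,l_s)$ is a fan of $F$ absent from $F'$.

Finally, suppose that $p$ has $\theta_p>0$, is adjacent to a node of $L$ and is not adjacent to $k\in K$. Then $F$ has a complex $p\to l_1-\dots-l_s\leftarrow k$ through $L$. If $s=1$, this triple is closed in $F$ but not in $F'$. If $s\ge2$, then $\theta_k=1$, giving a $\theta$-complex absent from $F'$. ■

The next fact is the main combinatorial step.

**Fact 7** *Let $G,H$ have the same $\theta$-pattern, and let $T$ and $T'$ be terminal components of $G$ and $H$, respectively, with $T\cup T'$ linked. Suppose that $G_{N\setminus T}=H_{N\setminus T}$ and $G_{N\setminus T'}=H_{N\setminus T'}$. Then one of the following holds.*

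- *(A) The graph $G^{T\cup T'}=H^{T\cup T'}$ arises from each of $G$ and $H$ by at most one $\theta$-feasible merging.*
- *(B) Neither of $T,T'$ contains the other, and for some piece $W$ of $T\cap T'$ the graphs $G^W$ and $H^W$ arise from $G$ and $H$, respectively, by a $\theta$-feasible splitting.*

**Proof** Put $X=T\setminus T'$, $Y=T'\setminus T$, $Z=T\cap T'$ and $O=N\setminus(T\cup T')$. In both graphs, the edges within each of $X,Y,Z$ are lines, and the edges between $O$ and $T\cup T'$ are arrows out of $O$. The other edges meeting $T\cup T'$ are as follows.

| Edges between | in $G$ | in $H$ |
|---|---|---|
| $X$ and $Z$ | $X-Z$ | $X\to Z$ |
| $Y$ and $Z$ | $Y\to Z$ | $Y-Z$ |
| $X$ and $Y$ | $Y\to X$ | $X\to Y$ |

*Step 1.* For a piece $W$ of $Z$, let $X_W$ and $Y_W$ be the nodes of $X$ and of $Y$ adjacent to a node of $W$. Every $x\in X_W$ with $\theta_x<1$ is complete to $W$. Otherwise $H$ has a flag $x\to w-w'$ with $w,w'\in W$, whose triple is open in $G$ but not in $H$. So Fact 6 applies with $(F,F',K,L)=(H,G,X_W,W)$, and symmetrically with $(G,H,Y_W,W)$. In particular, $X_W$ and $Y_W$ are complete.

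*Step 2.* Let $x\in X_W$ and $y\in Y_W$ be non-adjacent, and take a shortest path $x,w_1,\dots,w_s,y$ through $W$. If $s\ge2$, Step 1 gives $\theta_x=\theta_y=1$. If $s=1$, the flags $x-w_1\leftarrow y$ in $G$ and $x\to w_1-y$ in $H$ have the same state, so $\theta_x=\theta_y\in\{0,1\}$. We call $(x,y)$ a *0-pair* or a *1-pair* at $W$, according to the common weight.

A 0-pair $(x,y)$ and a 1-pair $(x',y')$ cannot occur at the same $W$. If they did, $x'$ would be adjacent to $x$ by Step 1, and to $y$ because their weights differ. The triple $\langle y,x',x\rangle$ would then be closed in $G$ and open in $H$.

*Step 3.* Suppose that there is a 0-pair at some $W$. We prove (B); by symmetry it suffices to consider $G$. The set $T\setminus W$ is connected because $X_W$ is complete. So $G$ arises from $G^W$ by merging $T\setminus W$ and $W$, with $K=X_W$. Step 1 gives (F1) and (F2), and also (F3) and (F4) for parents in $O$.

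Consider a parent $p\in Y$. Condition (F4) holds because there is no 1-pair at $W$. For (F3), let $\theta_p<1$, let $p$ be adjacent to $k\in X_W$, and choose $w\in W$ adjacent to $k$. If $p$ and $w$ were not adjacent, $\langle p,k,w\rangle$ would be open in $H$ but not in $G$. Hence $p\in Y_W$, and $p$ is complete to $W$ by Step 1.

*Step 4.* Suppose that there is no 0-pair. We prove (A), again for $G$ only. If $Y=\emptyset$, then $G=G^{T\cup T'}$. Otherwise $Y$ is connected, because $T'$ is connected and each $Y_W$ is complete. Thus $Y$ is a component of $G$, and merging it with $T$ gives the CG $G^{T\cup T'}$. Put $K=\mathrm{pa}_G(T)\cap Y$.

If (F2) fails, $G$ has a flag $k\to t-t'$ with $k\in K$, $t,t'\in T$ and $\theta_k<1$. Its triple is closed or marked by $k$, and $H$ does not contain $k\to t$. The states can agree only if $k-t\leftarrow t'$ in $H$ and $\theta_k=\theta_{t'}=0$. But then $t\in Z$, $t'\in X$ and $(t',k)$ is a 0-pair. So (F2) holds. Fact 6 with $(F,F',K,L)=(G,H,K,T)$ gives the other three conditions. ■

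We now prove that (b) implies (c) by induction on $|N|$, the empty case being trivial. Write $G\sim H$ if (c) holds. By the two implications already proved, $\sim$ preserves the $\theta$-pattern.

Let $G,H$ have the same $\theta$-pattern, and choose terminal components $T$ of $G$ and $T'$ of $H$. The subgraphs on $N\setminus T$ have the same $\theta$-pattern. The induction hypothesis and $(*)$ therefore give $G\sim G_1:=H^T$. In the same way, $H\sim H_1:=G_1^{T'}$.

The graphs $G_1$ and $H_1$ agree on $N\setminus T'$ by definition. They also agree on $N\setminus T$, because an edge that avoids $T$ and meets $T'$ has the same form in $H_1$, $H$ and $G_1$.

If $T\cup T'$ is not linked, no edge meets both sets, and $G_1=H_1$. Otherwise apply Fact 7 to $G_1$ and $H_1$. In case (A) we are done. In case (B) the graphs $G_1^W$ and $H_1^W$ share the terminal component $W$, so $G_1^W\sim H_1^W$ by the induction hypothesis and $(*)$. This completes the proof of Theorem 6. ■

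### Proof of Proposition 9

Let all weights be positive. Then (F4), together with the requirement that the result be a CG, is equivalent to the following condition.

- (F4′) Every parent of $L$ outside $U$ is a parent of every node of $K$.

Indeed, in the merged CG all edges from such a parent to $U\cup L$ must point into $U\cup L$. Conversely, under (F4′) one can move $L$ directly behind $U$ in any chain.

Merging reduces the number of components, and each class is connected under mergings and splittings by Theorem 6. Newman's lemma (Newman, 1942) states that a terminating, locally confluent relation has exactly one irreducible element in each connected class. For mergings, that element is reached from every member and is therefore the largest one. So it suffices to show that two different feasible mergings $(U_1,L_1)$ and $(U_2,L_2)$ of a graph can be continued to a common graph.

Let $K_i=\mathrm{pa}(L_i)\cap U_i$. We have $L_1\ne L_2$, since otherwise (F4′) gives arrows in both directions between $U_1$ and $U_2$. Up to symmetry there are two cases.

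*Case 1: $L_1\ne U_2$ and $L_2\ne U_1$.* The first merging does not change the parents of any node in $K_2\cup L_2$. If $U_1=U_2$, then (F4′) shows that $L_1$ contains no parent of $L_2$, so $K_2$ is unchanged as well. The second merging thus remains feasible. By symmetry both orders are possible, and they give the same graph.

*Case 2: $L_1=U_2$.* We show that in either order $U_1\cup L_1\cup L_2$ can be made one component.

First merge $U_1$ and $L_1$. The parents of $L_2$ in the new component form the set $K_2\cup J$, where $J=\mathrm{pa}(L_2)\cap U_1$. By (F4′), each node of $J$ is a parent of all of $K_2$. Hence $J\subseteq K_1$, and $K_2\cup J$ is complete. A node of weight less than 1 in $J$ or in $\mathrm{pa}(J)$ is complete to $L_1$ by (F2) or (F3) for the first merging. It is thus a parent of $K_2$, and it is complete to $L_2$ by (F3) for the second. Finally, a parent of $L_2$ outside $U_1\cup L_1$ is a parent of all of $K_2$, hence of $L_1$, and hence of all of $K_1\supseteq J$. So $L_2$ can be merged with $U_1\cup L_1$.

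Now merge $L_1$ and $L_2$ first. By (F4′), the new component has the same parents as $L_1$. So (F1) and (F4′) hold for merging it with $U_1$. A node of weight less than 1 in $K_1$ or in $\mathrm{pa}(K_1)$ is complete to $L_1$, hence a parent of $K_2$, and hence complete to $L_2$. This gives (F2) and (F3). ■

### Proof of Lemma 11

(a) Choose $F\in\mathbb H$ with terminal component $T$. The graphs $F_{N\setminus T}$ and $G_{N\setminus T}$ are $\theta$-equivalent. By Theorem 6 and $(*)$, so are $F$ and $G^T$.

(b) Choose $H\in\mathbb H$ with terminal component $T'$. By (a), the graphs $G_1=H^T$ and $H_1=G_1^{T'}$ belong to $\mathbb H$. As in the proof of Theorem 6, they satisfy the assumptions of Fact 7. In case (A) the set $T\cup T'$ is removable, and in case (B) the piece $W$ is.

(c) By (a), Fact 7 applies to $G$ and $G^{T'}$. Case (B) is excluded because $T'\subset T$. The two graphs differ, so case (A) says that $G$ arises from $G^{T'}$ by one $\theta$-feasible merging. ■
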